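# Optimal Estimation of GRALIS Attributions: Exact Conservation Error and Matching Finite-Sample Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

GRALIS (Fanale, 2026) averages Integrated Gradients over coalitions, using Shapley weights and a Gaussian locality kernel. Its headline guarantee consists of a completeness deficit for multilinear models and a finite-sample bound $O(1/\sqrt m)+O(1/k^2)$. That bound costs $mnk$ gradient evaluations, and its constant is exponential in $\|x-x'\|^2/\sigma^2$. This work strengthens both parts and determines the optimal cost.

Let $p_j=e^{-(x_j-x'_j)^2/2\sigma^2}$, let $\bar p$ be the mean of the $p_j$, and put $\Lambda=n(1-\bar p)$. If the rescaled partial derivatives are bounded by $G$, then

$$
\Theta\!\left(\bar p^{\,2}(1+\Lambda)\,\frac{G^2}{\varepsilon^2}\,\log\frac n\delta\right)
$$

evaluations are necessary and sufficient to obtain all $n$ attributions within $\varepsilon$ with probability $1-\delta$. This holds with absolute constants for every $n\ge2$, every bandwidth, $\varepsilon\le2^{-10}\bar pG$ and $\delta\le1/16$. For wide kernels, the dependence on $n$ falls from quadratic to logarithmic.

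Four theorems give (T1) the exact conservation error for every $C^1$ model; (T2) a bound for the original algorithm without the exponential constant; (T3) a shared-gradient estimator that attains the rate above with no quadrature error; and (T4) a matching lower bound for all adaptive randomized algorithms, even those that see derivatives of every order.

## 1 Introduction

Post-hoc explanations of deep networks are usually computed by sampling, so an attribution map is useful only if its numerical error is under control. SHAP [17] averages over coalitions, LIME [19] weights perturbations by a kernel, and Integrated Gradients (IG) [20] integrates along a path. GRALIS, introduced by Fanale [7], combines the three:

$$
\phi_i=\frac1{Z_i}\sum_{S\not\ni i}\frac{|S|!\,(n-|S|-1)!}{n!}\;\pi(S)\int_0^1\partial_if(\alpha\mathbf 1_{S\cup\{i\}})\,d\alpha. \tag{1}
$$

Here $f$ is the model in coordinates where the baseline is $0$ and the input is $\mathbf 1$, $\pi$ is the kernel, and $Z_i$ normalizes the weights.

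The leading contribution of [7] is a certificate for (1). It describes how far $\sum_i\phi_i$ is from $f(\mathbf 1)-f(0)$, and how far a Monte Carlo estimate is from $\phi_i$. The first part assumes a multilinear model and a uniform kernel. The second deteriorates quickly once the kernel is active: with 25 features, each halving the kernel, it contains a factor $2^{48}$.

This work removes both restrictions. Its main result is that the least number $\mathrm{QC}(\varepsilon,\delta)$ of evaluations needed to estimate (1) for all features satisfies

$$
2^{-32}\;\le\;\frac{\mathrm{QC}(\varepsilon,\delta)}{\bar p^{\,2}(1+\Lambda)\,G^2\varepsilon^{-2}\log(2n/\delta)}\;\le\;41
\qquad\left(\varepsilon\le2^{-10}\bar pG,\ \ \delta\le\tfrac1{16}\right). \tag{2}
$$

**Contributions.**

1. **Optimal query complexity.** Theorems 3 and 4 prove (2). The bounds match simultaneously in the dimension, the kernel, the accuracy and the confidence.
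2. **A stronger certificate for the original algorithm.** The per-feature bound of Theorem 2 is never larger than that of [7], and it replaces the exponential constant by $\sqrt{1+\Lambda}\le\sqrt{1+n}$. For the uniform kernel, the aggregate certificate improves by a factor $n$.
3. **Conservation error without multilinearity.** Theorem 1 splits the completeness residual of any $C^1$ model into a path term and a kernel term. Proposition 3.4 answers the question on normalized kernels that [7] leaves open for $n>2$.

**Paper organization.** Section 2 reviews earlier work and lists the gaps. Section 3 presents the four theorems. Section 4 compares the resulting costs, and Section 5 concludes. Appendices A and B contain the deferred proofs, and Appendix C checks a small example.

## 2 Background and Related Work

### 2.1 The GRALIS Estimator and Its Known Guarantees

**GRALIS-MC.** The algorithm of [7] draws $m$ independent uniform permutations. For each feature $i$ with predecessor set $S$, it approximates the integral in (1) by the $k$-point midpoint rule. It returns the $\pi(S)$-weighted mean $\hat\phi_i^{\rm MC}$ of these $m$ values, at a total cost of $mnk$ gradient evaluations.

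**Finite-sample bound.** For a $C^3$ model and the Gaussian kernel, result T3 of [7] and its ratio corollary give, with probability $1-\delta$,

$$
|\hat\phi_i^{\rm MC}-\phi_i|\le B\sqrt{\frac2{m\delta}}\left(\frac1{\pi_{\min,i}}+\frac1{\pi_{\min,i}^2}\right)+\frac{E_{\rm quad}(k)}{\pi_{\min,i}}. \tag{3}
$$

Here $B=\sup_{S\not\ni i,\,\alpha}\pi(S)|\partial_if(\alpha\mathbf 1_{S\cup\{i\}})|$ and $\pi_{\min,i}=\prod_{j\ne i}p_j$, while $E_{\rm quad}(k)=O(k^{-2})$ bounds the midpoint error on every path.

**Completeness deficit.** For a multilinear model and the uniform kernel, [7] shows that an interaction of order $s$ receives a fraction $1/s$ of its value.

### 2.2 Positioning Relative to Sample Reuse and Query Lower Bounds

**Sample reuse.** Letting one evaluation serve many players is an established idea; see Wang and Jia [22], Kolpaczki et al. [13] and Li and Yu [15]. The strongest guarantee in this line that we know is due to Li, Yu and Low [16]. For bounded games and the common semivalues, they reach Euclidean error $\varepsilon$ with $O(n\varepsilon^{-2}\log(1/\delta))$ coalition queries. The square-root tilt of our sampling law is a continuous analogue of the size distributions in [15, 16].

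Those results do not cover (1), which is not a function of the coalition game. The models in Appendix B vanish at every vertex of the cube and still have nonzero attributions.

**Importance sampling.** Error bounds for self-normalized sampling appear in [1, 14], and Theorem 2(a) is a Chernoff bound of that general kind. Beh and Morio [3] characterize optimal proposals for several expectations at once. Their optimality is among importance samplers, whereas Theorem 4 concerns all algorithms. Our estimator also uses Owen's integral formula for Shapley weights [18], the random path parameter of Expected Gradients [6], and Catoni's influence function [5].

**Lower bounds.** Uribarri and Matakos [21] bound the cost of exact deterministic Shapley computation for games of bounded interaction order. Our setting is approximate and randomized, and it allows gradients. Hiding signs in disjoint bumps goes back to Bakhvalov [2], and the logarithmic price of recovering many noisy bits is familiar from Feige et al. [8]. The additional difficulty here is that the integrands form a gradient. The hidden signs must therefore be chosen so that function values do not reveal their integrals.

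**Cooperative games.** The potential in Theorem 1 is that of Hart and Mas-Colell [10]. The values in Proposition 3.4 are random-order values [23], namely duals of weighted Shapley values [12]; see also [4]. That proposition applies this classical theory to the question raised in [7].

### 2.3 Gap Analysis

We know of no later work that improves the guarantees of [7]. They leave four gaps.

- **Gap 1: Conservation.** The residual is unknown for non-multilinear models, and normalized kernels are understood only for $n=2$.
- **Gap 2: Constants.** Bound (3) is exponential in $\|x-x'\|^2/\sigma^2$ and polynomial in $1/\delta$.
- **Gap 3: Unused derivatives.** Each backward pass yields $n$ partial derivatives, of which GRALIS-MC keeps one.
- **Gap 4: Optimality.** No lower bound is available.

Theorems 1–4 address these gaps in order.

## 3 Exact Conservation and Optimal Estimation

### 3.1 Definitions and Notation

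Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $F\in C^1(\mathbb R^n)$. Fix an input $x$ and a baseline $x'$ with $x_j\ne x_j'$ for all $j$. Put

$$
f(u)=F\big(x'+(x-x')\odot u\big),\qquad v(T)=f(\mathbf 1_T)-f(0),\qquad I_i(T)=\int_0^1\partial_if(\alpha\mathbf 1_T)\,d\alpha,
$$

where $\mathbf 1_T$ is the indicator vector of $T\subseteq N$. The fundamental theorem of calculus gives

$$
\sum_{i\in T}I_i(T)=v(T). \tag{4}
$$

The Shapley weights are

$$
w_s=\frac1{n\binom{n-1}s}=\int_0^1t^s(1-t)^{n-1-s}\,dt. \tag{5}
$$

**Definition 3.1 (GRALIS attribution [7]).** A *kernel* is a map $\pi$ from the proper subsets of $N$ to $(0,1]$. Let $Z_i=\sum_{S\not\ni i}w_{|S|}\pi(S)$, and define a probability law on the sets $T\ni i$ by

$$
P_i(T)=w_{|T|-1}\,\pi(T\setminus\{i\})/Z_i .
$$

Then (1) reads $\phi_i=\sum_{T\ni i}P_i(T)I_i(T)$.

A *product kernel* has the form $\pi(S)=\prod_{j\in S}p_j$ with $p_j\in(0,1]$. The Gaussian kernel has $p_j=e^{-(x_j-x_j')^2/2\sigma^2}$, and the uniform kernel has $p_j=1$. For a product kernel write

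$$
\lambda_j=1-p_j,\qquad\Lambda=\sum_j\lambda_j,\qquad\bar p=\frac1n\sum_jp_j,\qquad\bar p_i=\frac1{n-1}\sum_{j\ne i}p_j,
$$

$$
W(t)=\prod_j(1-\lambda_jt),\qquad W_i(t)=\prod_{j\ne i}(1-\lambda_jt),\qquad r_j(t)=\frac{p_jt}{1-\lambda_jt}.
$$

Note that $\bar p_i\le2\bar p$ and $\sum_i\bar p_i=n\bar p$. Finally, let $\rho_i=P_i(|T|\ge2)$.

**Definition 3.2 (Query complexity).** Let $\mathcal C_G$ be the class of $f\in C^1(\mathbb R^n)$ with $|\partial_if|\le G$ on $[0,1]^n$ for all $i$. A *query* at $u$ returns $f(u)$ and $\nabla f(u)$, that is, one forward and one backward pass. For a fixed kernel, $\mathrm{QC}(\varepsilon,\delta)$ is the least $M$ for which some adaptive randomized algorithm with at most $M$ queries satisfies

$$
\Pr\big(\max_i|\hat\phi_i-\phi_i|\le\varepsilon\big)\ge1-\delta\qquad\text{for all }f\in\mathcal C_G .
$$

Throughout, logarithms are natural and

$$
L=\log(2n/\delta),\qquad X=G^2L/\varepsilon^2,\qquad\Gamma=\bar p^{\,2}(1+\Lambda).
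$$

**Lemma 3.3 (The coalition law).** For a product kernel:

- **(a)** $Z_i=\int_0^1W_i(t)\,dt$. To sample $T\sim P_i$, draw $t$ with density $W_i/Z_i$, include $i$, and include each $j\ne i$ independently with probability $r_j(t)$.
- **(b)** $Z_i\ge1/(1+\Lambda)$.
- **(c)** $\bar p_i/2\le\rho_i\le\bar p_i$, and $P_i(|T|\ge s+2)\le\rho_i\,\bar p_i^{\,s}$ for every integer $s\ge0$.
- **(d)** $P_i(T)\le1/(n-1)$ whenever $|T|\ge2$.

*Proof.* (a) We have $1-r_j(t)=(1-t)/(1-\lambda_jt)$. Hence (5) gives, for $S\not\ni i$,

$$
w_{|S|}\pi(S)=\int_0^1W_i(t)\prod_{j\in S}r_j(t)\prod_{j\notin S\cup\{i\}}(1-r_j(t))\,dt .
$$

Summing over $S$ gives the formula for $Z_i$, and dividing by $Z_i$ gives the sampling rule.

(b) Bernoulli's inequality gives $1-\lambda_jt\ge(1-t)^{\lambda_j}$. Thus $W_i(t)\ge(1-t)^\Lambda$, and we integrate.

(c) Let $e_s$ be the mean of $\pi(S)$ over the $s$-subsets of $N\setminus\{i\}$, and set $e_n=0$. Then $e_0=1$, $e_1=\bar p_i$, $nZ_i=\sum_se_s$, and $P_i(|T|=s+1)=e_s/(nZ_i)$.

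Newton's inequalities [9] state that $e_{s-1}e_{s+1}\le e_s^2$, so $e_{s+1}\le\bar p_ie_s$. Summing gives

$$
P_i(|T|\ge s+2)\le\bar p_i\,P_i(|T|\ge s+1),
$$

which yields both upper bounds. Also $\rho_i=1-1/\sum_se_s\ge e_1/(1+e_1)\ge\bar p_i/2$.

(d) If $2\le|T|\le n-1$, then $nZ_i\ge1$ gives $P_i(T)\le\binom{n-1}{|T|-1}^{-1}\le1/(n-1)$. Since the $e_s$ are nonincreasing, $P_i(N)\le1/n$. ∎

### 3.2 Theorem 1: Conservation Error Without Multilinearity

Let $\mu$ be the Möbius transform of $v$, so that $v(T)=\sum_{\emptyset\ne U\subseteq T}\mu(U)$. The Hart–Mas-Colell potential is

$$
\mathrm{Pot}(T)=\sum_{\emptyset\ne U\subseteq T}\frac{\mu(U)}{|U|}.
$$

**Theorem 1 (Exact conservation error).** Let $f\in C^1$.

**(a)** For the uniform kernel, $\sum_i\phi_i=\mathrm{Pot}(N)$.

**(b)** For every kernel,

$$
v(N)-\sum_i\phi_i=\underbrace{\sum_{|U|\ge2}\Big(1-\frac1{|U|}\Big)\mu(U)}_{\text{path term}}\;+\;\underbrace{\sum_i\frac{-\operatorname{Cov}\big(\pi(S),I_i(S\cup\{i\})\big)}{Z_i}}_{\text{kernel term}},
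$$

where, in the $i$-th covariance, $S\not\ni i$ has probability $w_{|S|}$.

**(c)** Take a product kernel and a monomial $f(u)=\prod_{j\in U}u_j^{a_j}$ with all $a_j\ge1$. Then $\phi_i=0$ for $i\notin U$, and for $i\in U$,

$$
\phi_i=\frac{a_i}{\sum_{j\in U}a_j}\,\kappa_i(U),\qquad\kappa_i(U)=\frac1{Z_i}\int_0^1W_i(t)\prod_{j\in U\setminus\{i\}}r_j(t)\,dt\le\frac1{|U|}.
$$

The inequality is strict if $|U|\ge2$ and the kernel is Gaussian with $\sigma<\infty$.

*Proof.* (a) Here $P_i(T)=w_{|T|-1}$ for every $i\in T$. By (4),

$$
\sum_i\phi_i=\sum_{T\ne\emptyset}w_{|T|-1}v(T)=\sum_{U\ne\emptyset}\mu(U)\sum_{T\supseteq U}w_{|T|-1}.
$$

By (5) and the binomial theorem, the inner sum equals $\int_0^1t^{|U|-1}dt=1/|U|$.

(b) Since $Z_i=\mathbb E\,\pi(S)$, we have $\phi_i=\mathbb E\,I_i(S\cup\{i\})+\operatorname{Cov}(\pi(S),I_i(S\cup\{i\}))/Z_i$. Sum over $i$ and apply (a) to the first terms.

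(c) For $i\notin U$, the derivative $\partial_if$ vanishes. For $i\in U\cap T$, direct integration gives $I_i(T)=a_i/\sum_ja_j$ if $U\subseteq T$, and $0$ otherwise. By Lemma 3.3(a), $P_i(T\supseteq U)=\kappa_i(U)$.

Now $r_j(t)\le t$, strictly on $(0,1)$ when $p_j<1$. The function $W_i$ is nonincreasing and $t^{|U|-1}$ is nondecreasing. Chebyshev's integral inequality therefore gives $\int_0^1W_i\,t^{|U|-1}dt\le Z_i/|U|$. ∎

Part (a) shows that curvature within coordinates produces no further remainder, a possibility left open in [7]. Part (c) gives a closed form for every polynomial model. It also shows that a finite bandwidth increases the attenuation of every interaction monomial.

To isolate the kernel, [7] also considers the discrete value

$$
\phi_i^{\rm disc}(v)=\sum_{T\ni i}P_i(T)\,[v(T)-v(T\setminus\{i\})].
$$

It finds the kernels that make this value efficient for $n=2$, and leaves larger $n$ open.

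**Proposition 3.4 (Efficient normalized kernels).** The identity $\sum_i\phi_i^{\rm disc}(v)=v(N)-v(\emptyset)$ holds for every set function $v$ if and only if there are $c,b_1,\dots,b_n>0$ such that

$$
w_{|S|}\pi(S)=c\int_0^\infty\prod_{j\in S}(1-e^{-b_jt})\prod_{j\notin S}e^{-b_jt}\,dt\qquad\text{for all }S\subsetneq N. \tag{6}
$$

For every $n\ge2$, the identity fails for the Gaussian kernel with $\sigma<\infty$.

The proof is in Appendix A.1.

### 3.3 Theorem 2: Convergence of the Original Estimator

**Scope.** This subsection analyzes GRALIS-MC unchanged. Let $I_i^{(k)}(T)$ be the midpoint approximation of $I_i(T)$, and put

$$
G_i=\sup_{T\ni i,\ \alpha\in[0,1]}|\partial_if(\alpha\mathbf 1_T)|,\qquad E_i(k)=\max_{T\ni i}|I_i^{(k)}(T)-I_i(T)|.
$$

Under the hypotheses of (3), $E_i(k)\le E_{\rm quad}(k)$.

**Theorem 2 (Sub-Gaussian certificate).**

**(a)** For every kernel and each $i$, with probability at least $1-\delta$,

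$$
|\hat\phi_i^{\rm MC}-\phi_i|\le G_i\sqrt{\frac{5\log(2/\delta)}{mZ_i}}+E_i(k). \tag{7}
$$

For a product kernel, $1/Z_i\le1+\Lambda$.

**(b)** For the uniform kernel and $f\in\mathcal C_G$, with probability at least $1-\delta$,

$$
\Big|\sum_i\hat\phi_i^{\rm MC}-\sum_i\phi_i\Big|\le G\sqrt{\frac{8n\log(2/\delta)}m}+\sum_iE_i(k).
$$

*Proof idea.* For (a), multiplying through by the random denominator turns a deviation of the ratio into a statement about one sum of independent terms. For (b), subtracting increments of the potential turns each permutation, read backwards, into a martingale. The full proof is in Appendix A.2.

**Remark 3.5 (Comparison with the earlier bounds).** The right side of (7) never exceeds that of (3). Indeed, $G_i\le B/\pi_{\min,i}$, $Z_i\ge\pi_{\min,i}$ and $5\log(2/\delta)\le8/\delta$. So the first term of (7) is at most $2\pi_{\min,i}^{-3/2}B\sqrt{2/(m\delta)}$, and $2y^{-3/2}\le y^{-1}+y^{-2}$ for all $y>0$.

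Part (b) replaces the stochastic term $n^{3/2}G/\sqrt{m\delta}$ in the aggregate certificate of [7] by one of order $G\sqrt{n\log(2/\delta)/m}$.

### 3.4 Theorem 3: A Shared-Gradient Estimator

Within one permutation, different features are evaluated on different rays. This is why the count in [7] stays at $mnk$. In (1) itself, however, the ray $\{\alpha\mathbf 1_T\}$ occurs for every $i\in T$. Sampling $T$ directly lets one gradient serve all its members.

Let $C=\int_0^1W(t)\,t^{-1/2}dt$. A *shared draw* takes $t$ with density $W(t)/(C\sqrt t)$, includes each $j$ in $T$ independently with probability $r_j(t)$, and takes an independent uniform $\alpha\in[0,1]$. One query at $\alpha\mathbf 1_T$ then gives all the variables

$$
Y_i=\frac{C}{p_iZ_i\sqrt t}\;\mathbb 1[i\in T]\;\partial_if(\alpha\mathbf 1_T),\qquad i\in N.
$$

**Lemma 3.6 (Moments of a shared draw).** For $f\in\mathcal C_G$, we have $\mathbb EY_i=\phi_i$ and $\mathbb EY_i^2\le4G^2/(p_iZ_i)$.

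*Proof.* The identity $W(t)r_i(t)=p_it\,W_i(t)$ and Lemma 3.3(a) give

$$
\mathbb EY_i=\int_0^1\frac{W_i(t)}{Z_i}\,\mathbb E[\partial_if(\alpha\mathbf 1_T)\mid t,\ i\in T]\,dt=\phi_i .
$$

The same identity gives

$$
\mathbb EY_i^2\le\frac{G^2C}{p_iZ_i^2}\int_0^1\frac{W_i(t)}{\sqrt t}\,dt .
$$

Since $0\le W_i\le1$, the product $\big(W_i(t)-\mathbb 1[t\le Z_i]\big)\big(t^{-1/2}-Z_i^{-1/2}\big)$ is nonpositive. Its first factor integrates to zero, so

$$
\int_0^1W_i(t)\,t^{-1/2}dt\le\int_0^{Z_i}t^{-1/2}dt=2\sqrt{Z_i}.
$$

Because $W\le W_i$, we also have $C\le2\sqrt{Z_i}$. ∎

The $Y_i$ can be unbounded, so we average them through Catoni's function

$$
\psi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2).
$$

> **Algorithm: shared-gradient GRALIS.** All draws are independent, and $\alpha$ is always uniform on $[0,1]$.
>
> **Wide kernel ($\bar p>3/4$).**
> 1. Put $V=8(1+\Lambda)G^2$ and make $M_0=\lceil2VL/\varepsilon^2\rceil$ shared draws.
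> 2. For each $i$ with $p_i\ge1/2$, return $\hat\phi_i=\frac V{M_0\varepsilon}\sum_{r=1}^{M_0}\psi(\varepsilon Y_i^{(r)}/V)$.
> 3. For each other $i$, return the mean of $\partial_if(\alpha\mathbf 1_T)$ over $\lceil2X\rceil$ draws with $T\sim P_i$.
>
> **Narrow kernel ($\bar p\le3/4$).**
> 1. Query $0$ and each $\mathbf 1_{\{i\}}$ to obtain all $v(\{i\})$.
> 2. For each $i$, let $\hat g_i$ be the mean of $\partial_if(\alpha\mathbf 1_T)$ over $\lceil2\rho_i^2X\rceil$ draws with $T\sim P_i(\,\cdot\mid|T|\ge2)$.
> 3. Return $\hat\phi_i=(1-\rho_i)\,v(\{i\})+\rho_i\hat g_i$.

The constants $C$, $Z_i$ and $\rho_i=1-1/(nZ_i)$ are given by explicit one-dimensional integrals. The query points do not depend on $f$, so they can be submitted as one batch.

**Theorem 3 (Upper bound).** Take any product kernel, $0<\varepsilon\le\bar pG$ and $0<\delta<1$. For every $f\in\mathcal C_G$, the algorithm satisfies $\max_i|\hat\phi_i-\phi_i|\le\varepsilon$ with probability at least $1-\delta$. It makes at most $41\,\Gamma X$ queries.

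For the uniform kernel one may take $V=4G^2$, which uses $\lceil8G^2\varepsilon^{-2}\log(2n/\delta)\rceil$ queries.

*Proof.* By a union bound, it suffices to show that each feature fails with probability at most $2e^{-L}=\delta/n$. Note that $X\ge\bar p^{\,2}X\ge1$.

*Wide kernel.* If $p_i\ge1/2$, Lemmas 3.6 and 3.3(b) give $\mathbb EY_i^2\le V$. For the uniform kernel $p_i=Z_i=1$, so $V=4G^2$ suffices.

Since $(1+y+y^2/2)(1-y+y^2/2)\ge1$, we have $e^{\pm\psi(y)}\le1\pm y+y^2/2$ for all real $y$. With $\beta=\varepsilon/V$, it follows that

$$
\mathbb Ee^{\pm\psi(\beta Y_i)}\le\exp(\pm\beta\phi_i+\beta^2V/2).
$$

Independence and Markov's inequality give

$$
\Pr(|\hat\phi_i-\phi_i|>\varepsilon)\le2e^{-M_0\varepsilon^2/(2V)}\le2e^{-L}.
$$

If $p_i<1/2$, the estimate is a mean of unbiased terms in $[-G,G]$, and Hoeffding's inequality [11] gives the same bound. Such features have $\lambda_i>1/2$, so there are at most $2\Lambda$ of them. The number of queries is therefore at most

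$$
17(1+\Lambda)X+6\Lambda X\le23\cdot\tfrac{16}9\,\Gamma X\le41\,\Gamma X.
$$

*Narrow kernel.* By (4), $I_i(\{i\})=v(\{i\})$, so $\hat\phi_i$ is unbiased. Its random part is a mean of terms in $[-\rho_iG,\rho_iG]$. Hoeffding's inequality again bounds the failure probability by $2e^{-L}$.

Lemma 3.3(c) gives $\sum_i\rho_i^2\le2\bar p\sum_i\bar p_i=2n\bar p^{\,2}$. Since $n\le4\Lambda$ in this case, the number of queries is at most

$$
2n+1+4n\bar p^{\,2}X\le(6n+1)\,\bar p^{\,2}X\le24\,\Gamma X.\qquad∎
$$

### 3.5 Theorem 4: The Matching Lower Bound

**Theorem 4 (Lower bound).** For every $n\ge2$, every product kernel, $0<\varepsilon\le2^{-10}\bar pG$ and $0<\delta\le1/16$,

$$
\mathrm{QC}(\varepsilon,\delta)\ge2^{-32}\,\Gamma X .
$$

The bound still holds if $f$ is promised to be $C^\infty$ and each query returns its derivatives of all orders.

*Proof idea.* We cut each ray into cells and hide biased signs in the gradient on each cell. Every sign is paired with its negative in another coordinate, so $f$ vanishes along the rays. A query reveals at most one cell, which holds $O(n/(1+\Lambda))$ signs. An accurate estimate identifies $\Omega(n)$ biases of size $\Theta(\varepsilon/(\bar pG))$, and this requires $\Omega(n\bar p^{\,2}X)$ signs. The full proof is in Appendix B.

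Theorems 3 and 4 together give (2). In high dimension, bounded higher derivatives, such as the $C^3$ bound used in [7], do not lower the cost.

**Corollary 3.7 (Uniformly smooth models).** There are constants $C_r$, depending only on $r$, with the following property. Assume the hypotheses of Theorem 4, and suppose that either

- **(i)** $X\le n$; or
- **(ii)** the kernel is uniform, $n\ge12$ and $X\le2^{n/3}$.

Then the lower bound holds even for models whose partial derivatives of each order $r$ are bounded by $C_rG$.

## 4 Summary and Complexity Comparison

Table 1 gives the number of evaluations at which each result certifies all $n$ attributions over $\mathcal C_G$. The first row comes from (3) at level $\delta/n$, with $\pi_{\min}=\min_i\pi_{\min,i}$. In the first two rows, $k$ must be large enough to make the quadrature term at most $\varepsilon/2$.

**Table 1.** Evaluations in units of $G^2/\varepsilon^2$, up to absolute constants.

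| Result | Gaussian kernel | Uniform kernel | Quadrature term |
|---|---|---|---|
| GRALIS-MC, bound of [7] | $n^2k\,\pi_{\min}^{-4}/\delta$ | $n^2k/\delta$ | $E_{\rm quad}(k)/\pi_{\min}$ |
| GRALIS-MC, Theorem 2 | $nk(1+\Lambda)L$ | $nkL$ | $E_{\rm quad}(k)$ |
| Shared gradients, Theorem 3 | $\bar p^{\,2}(1+\Lambda)L$ | $L$ | none |
| Lower bound, Theorem 4 | $\bar p^{\,2}(1+\Lambda)L$ | $L$ | not applicable |

The optimal cost is not monotone in the bandwidth.

- **Wide kernels.** Since $\Lambda\le\|x-x'\|_2^2/2\sigma^2$, any $\sigma\ge\|x-x'\|_2$ gives $\Gamma\le3/2$. The cost is then logarithmic in $n$.
- **Intermediate kernels.** If $\bar p$ is bounded away from $0$ and $1$, then $\Gamma=\Theta(n)$. Typical coalitions have bounded size, so a gradient serves few features.
- **Narrow kernels.** As $\bar p\to0$, we have $\Gamma=\Theta(n\bar p^{\,2})$. Most of the weight lies on singletons, which function values determine exactly.

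## 5 Conclusions

This work determines, up to absolute constants, the cost of estimating GRALIS attributions. The conservation error has an exact form for all $C^1$ models (T1). The exponential constant in the original certificate can be removed without changing the algorithm (T2). Sharing gradients removes a further factor $nk$ and the quadrature error (T3). In the range of (2), no algorithm can improve on this by more than a constant factor (T4).

**Limitations and future work.**

*Theoretical scope.* Theorems 3 and 4 concern product kernels and the maximum error over features. The constants in the lower bound have not been optimized. For fixed $n$, bounded higher derivatives and $\varepsilon\to0$, enumerating all rays eventually beats sampling, so Corollary 3.7 needs some restriction on $X$.

*Practical scope.* The estimator requires a valid bound $G$. The guarantees are worst-case, and no experiments are reported.

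## Appendix A: Deferred Proofs for §3.2–§3.3

### A.1 Full proof of Proposition 3.4

Write $h_b(S)$ for the integral in (6). Give the features independent exponential clocks with rates $b_j$. For $i\notin S$, the number $b_ih_b(S)$ is the probability that exactly the clocks in $S$ ring before clock $i$.

If (6) holds, then $Z_i=c/b_i$ and $P_i(S\cup\{i\})=b_ih_b(S)$. Thus $\phi_i^{\rm disc}$ is the expected marginal contribution of $i$ in the order of ringing. These contributions telescope, which proves efficiency.

Conversely, assume efficiency, and put $b_i=1/Z_i$ and $h(S)=w_{|S|}\pi(S)$. Comparing the coefficients of each $v(T)$ gives

$$
h(\emptyset)\sum_ib_i=1,\qquad h(T)\sum_{i\notin T}b_i=\sum_{i\in T}b_i\,h(T\setminus\{i\})\quad(\emptyset\ne T\subsetneq N).
$$

These equations determine $h$ from $b$, by induction on $|T|$. By the telescoping argument above, $h_b$ satisfies them too. Hence $h=h_b$, which is (6).

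For the Gaussian kernel, take $v(T)=\mathbb 1[T=N]$. Theorem 1(c) gives $\sum_i\phi_i^{\rm disc}(v)=\sum_i\kappa_i(N)<1$. ∎

### A.2 Full proof of Theorem 2

We use Hoeffding's lemma [11]: if $|Y|\le a$, then $\mathbb Ee^{\beta(Y-\mathbb EY)}\le e^{\beta^2a^2/2}$ for all real $\beta$.

**(a)** Assume $G_i>0$, since otherwise the claim is trivial. Put

$$
g(S)=I_i^{(k)}(S\cup\{i\}),\qquad\bar g=\sum_{T\ni i}P_i(T)I_i^{(k)}(T).
$$

Then $|g|\le G_i$ and $|\bar g-\phi_i|\le E_i(k)$. The sampled predecessor sets $S_1,\dots,S_m$ are independent with law $w_{|S|}$. For either sign,

$$
\pm(\hat\phi_i^{\rm MC}-\bar g)>\varepsilon\iff\sum_{r=1}^m\pi(S_r)\big[\pm(g(S_r)-\bar g)-\varepsilon\big]>0.
$$

Let $0<\varepsilon\le2G_i$ and $\beta=\varepsilon/G_i^2$. By convexity, $e^{\pi y}\le1-\pi+\pi e^y$ for $\pi\in[0,1]$. Applying this, and then Hoeffding's lemma under $P_i$, gives

$$
\begin{aligned}
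\mathbb Ee^{\beta\pi(S)[\pm(g(S)-\bar g)-\varepsilon]}
&\le1-Z_i+Z_i\,\mathbb E_{P_i}e^{\beta[\pm(g-\bar g)-\varepsilon]}\\
&\le1-Z_i\big(1-e^{-\varepsilon^2/(2G_i^2)}\big)\\
&\le e^{-Z_i\varepsilon^2/(5G_i^2)}.
\end{aligned}
$$

The last step uses $1-e^{-y}\ge2y/5$ on $[0,2]$. Independence and Markov's inequality give

$$
\Pr(|\hat\phi_i^{\rm MC}-\bar g|>\varepsilon)\le2e^{-mZ_i\varepsilon^2/(5G_i^2)}.
$$

For $\varepsilon>2G_i$, this probability is zero. This proves (7). The bound on $1/Z_i$ is Lemma 3.3(b).

**(b)** For a uniform permutation $(i_1,\dots,i_n)$, put $T_s=\{i_1,\dots,i_s\}$ and

$$
D_s=I_{i_s}(T_s)-\big[\mathrm{Pot}(T_s)-\mathrm{Pot}(T_{s-1})\big].
$$

For $i\in T$, the difference

$$
\mathrm{Pot}(T)-\mathrm{Pot}(T\setminus\{i\})=\sum_{U:\ i\in U\subseteq T}\frac{\mu(U)}{|U|}
$$

is the Shapley value of $i$ in the game restricted to $T$. These values sum to $v(T)$. Each is an average of marginal contributions, so it is at most $G$ in absolute value. In particular, $|D_s|\le2G$.

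Given $i_n,\dots,i_{s+1}$, the index $i_s$ is uniform on $T_s$. By (4), $D_s$ therefore has conditional mean zero. By Theorem 1(a),

$$
\sum_sD_s=\sum_sI_{i_s}(T_s)-\sum_i\phi_i .
$$

The $m$ permutations thus give $mn$ martingale differences bounded by $2G$. Applying Hoeffding's lemma conditionally, their sum exceeds $m\varepsilon$ in absolute value with probability at most $2e^{-m\varepsilon^2/(8nG^2)}$. Replacing each $I_i$ by $I_i^{(k)}$ changes the average over permutations by at most $\sum_iE_i(k)$. ∎

## Appendix B: Deferred Proof of the Lower Bound

### B.1 Identifying many coins

**Lemma B.1.** Let $\theta$ be uniform on $\{\pm1\}^h$, and let $0<\gamma\le1/2$ and $0<\eta\le1/8$. Given $\theta$, tosses are independent and $\pm1$-valued, and coin $i$ has mean $\gamma\theta_i$. Suppose an adaptive randomized procedure makes at most $\nu$ tosses and outputs $\theta$ with probability at least $1-\eta$. Then

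$$
\nu\ge\frac h{9\gamma^2}\log\frac{3h}{8\eta}.
$$

*Proof.* We may assume that exactly $\nu$ tosses are made. Let $D_i$ be the sum of the outcomes of coin $i$. Put $\tau=\log\frac{1+\gamma}{1-\gamma}$ and $y_i=\tau|D_i|$.

Condition on the transcript, including the internal randomness. The likelihood factorizes over the coins, so the $\theta_i$ are conditionally independent with odds $e^{\tau D_i}$. The conditional probability of success is therefore at most

$$
\prod_i(1+e^{-y_i})^{-1}\le\frac1{1+\Sigma},\qquad\text{where }\Sigma=\sum_ie^{-y_i}.
$$

Hence $\mathbb E[\Sigma/(1+\Sigma)]\le\eta$. By Markov's inequality, with probability at least $1/2$,

$$
\Sigma\le\frac{2\eta}{1-2\eta}\le\frac{8\eta}3\le\frac13 .
$$

On this event, $\tanh(y_i/2)\ge1/2$ for every $i$, and Jensen's inequality gives $\sum_iy_i\ge h\log(3h/(8\eta))$.

Each toss adds $\gamma$ to the expectation of $\sum_i\theta_iD_i$. The conditional mean of $\theta_i$ given the transcript is $\tanh(\tau D_i/2)$. Therefore

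$$
\tau\gamma\nu=\mathbb E\sum_iy_i\tanh(y_i/2)\ge\frac h4\log\frac{3h}{8\eta}.
$$

Finally, $\tau$ is convex in $\gamma$ on $[0,1/2]$, so $\tau\le2\gamma\log3\le9\gamma/4$. ∎

### B.2 Full proof of Theorem 4

By scaling, take $G=1$.

**Step 1: Small coalitions carry enough weight.** We find a family $\mathcal T$ of coalitions such that

$$
2\le|T|\le\frac{6n}{1+\Lambda}\quad(T\in\mathcal T),\qquad\sum_iP_i(\mathcal T)\ge\frac{n\bar p}4. \tag{8}
$$

Let $K=\lceil3n/(1+\Lambda)\rceil$ and $\mathcal T=\{T:2\le|T|\le K+1\}$. The size bound holds because $3n/(1+\Lambda)\ge3n/(n+1)\ge2$.

If $\Lambda\le2$, then $K\ge n$ and $P_i(\mathcal T)=\rho_i$. If $\Lambda>2$, then

$$
1-\bar p_i\ge\frac{\Lambda-1}n\ge\frac{1+\Lambda}{3n},
$$

so $\bar p_i^{\,K}\le1/e$. In both cases Lemma 3.3(c) gives $P_i(\mathcal T)\ge\rho_i/2\ge\bar p_i/4$. Summing over $i$ proves (8). The remaining steps use no other property of $\mathcal T$.

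**Step 2: Pairing the features.** For each $T\in\mathcal T$, fix a cyclic permutation $s_T$ of all of $T$. It has no fixed point, since $|T|\ge2$. Given $A\subseteq N$, call $i$ *active in* $T$ if $i\in A\cap T$ and $s_T(i)\notin A$. Put

$$
a_i=P_i\big(\{T\in\mathcal T:\ i\text{ is active in }T\}\big).
$$

For a uniformly random $A$, each $i\in T$ is active with probability $1/4$. By (8), we can therefore fix $A$ with $\sum_ia_i\ge n\bar p/16$.

Let $H=\{i:a_i\ge\bar p/32\}\subseteq A$ and $h=|H|$. Since $a_i\le\rho_i\le2\bar p$,

$$
\frac{n\bar p}{16}\le2\bar p\,h+\frac{n\bar p}{32},\qquad\text{so}\qquad h\ge\frac n{64}.
$$

In particular, $h\ge1$. Let $H_T$ be the set of members of $H$ that are active in $T$. The pairs $\{i,s_T(i)\}$ with $i\in H_T$ are disjoint, because $s_T$ is injective and maps $H_T$ outside $A$. Hence

$$
|H_T|\le\frac{|T|}2\le\frac{3n}{1+\Lambda}. \tag{9}
$$

**Step 3: The hard models.** Let $P_*$ be the maximum of $P_i(T)$ over $T\in\mathcal T$ and $i\in T$. Fix a positive integer

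$$
J\ge\frac{P_*L}{2\varepsilon^2}. \tag{10}
$$

Fix once and for all a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$, has compact support in $(-\frac12,\frac12)$, and satisfies $|\chi'|\le5$.

A *cell* is a pair $c=(T,\ell)$ with $T\in\mathcal T$ and $\ell\in\{1,\dots,J\}$. Given signs $\zeta_{c,i}\in\{\pm1\}$ for $i\in H_T$, define

$$
\Psi_c(u)=\prod_{j=1}^n\chi\big(Ju_j-\ell\,\mathbb 1[j\in T]\big),\qquad
\xi_c=\sum_{i\in H_T}\zeta_{c,i}\big(\mathbf 1_{\{i\}}-\mathbf 1_{\{s_T(i)\}}\big),
$$

$$
f(u)=\frac1{10J}\sum_c\Psi_c(u)\,\sin\big(5J\langle\xi_c,u\rangle\big). \tag{11}
$$

The integer points $\ell\mathbf 1_T$ are distinct, so the $\Psi_c$ have pairwise disjoint compact supports. The entries of $\xi_c$ lie in $\{-1,0,1\}$. Thus $f$ is smooth and $|\partial_jf|\le\frac12+\frac12=1$ everywhere.

Consider a ray $\alpha\mathbf 1_T$ with $T\ne\emptyset$. If $\Psi_{(T',\ell)}(\alpha\mathbf 1_T)\ne0$, then $\ell\mathbf 1_{T'}$ is the unique integer point nearest to $J\alpha\mathbf 1_T$. That point is a multiple of $\mathbf 1_T$, so $T'=T$. Since $\Psi_c\ge0$, its gradient vanishes wherever $\Psi_c$ does. Only the cells of $T$ therefore contribute to $f$ and $\nabla f$ on this ray.

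For those cells, $\langle\xi_c,\mathbf 1_T\rangle=0$. So $f$ vanishes on the ray, and

$$
\nabla f(\alpha\mathbf 1_T)=\frac12\sum_{\ell=1}^J\chi(J\alpha-\ell)^{|T|}\,\xi_{(T,\ell)}\quad\text{for }T\in\mathcal T,
$$

while $\nabla f(\alpha\mathbf 1_T)=0$ for $T\notin\mathcal T$.

A feature $i\in H$ lies in $A$, so it is never the second member of a pair. For $i\in H$ we obtain

$$
\phi_i=\sum_{c=(T,\ell):\ i\in H_T}\omega_{c,i}\,\zeta_{c,i},\qquad\omega_{c,i}=\frac{P_i(T)}2\int_0^1\chi(J\alpha-\ell)^{|T|}\,d\alpha.
$$

The integral lies in $[\frac1{4J},\frac1J]$, including when $\ell=J$. Consequently

$$
\sum_c\omega_{c,i}\ge\frac{a_i}8\ge\frac{\bar p}{256},\qquad\sum_c\omega_{c,i}^2\le\frac{P_*}{4J}. \tag{12}
$$

**Step 4: An accurate estimate identifies the biases.** Put $\gamma=512\,\varepsilon/\bar p\le1/2$. Draw $\theta$ uniformly from $\{\pm1\}^H$. Given $\theta$, draw the $\zeta_{c,i}$ independently with means $\gamma\theta_i$.

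By (12), $\mathbb E[\theta_i\phi_i\mid\theta]\ge2\varepsilon$. Hoeffding's inequality, (12) and (10) give

$$
\Pr(\theta_i\phi_i\le\varepsilon)\le\exp(-2J\varepsilon^2/P_*)\le e^{-L}\le\delta/n .
$$

Take an algorithm that meets Definition 3.2 with $M$ queries. Every realization of (11) is smooth and satisfies the gradient bound, so the algorithm fails on it with probability at most $\delta$. Hence, with probability at least $1-2\delta$, we have $\operatorname{sign}\hat\phi_i=\theta_i$ for all $i\in H$.

**Step 5: Simulation by coin tosses.** The finitely many supports are compact and disjoint, so every point has a neighborhood that meets at most one of them. All derivatives of $f$ at a query point therefore depend on at most one cell.

When a query first falls in the support of a cell $c=(T,\ell)$, toss each coin $i\in H_T$ once and use the outcome as $\zeta_{c,i}$. Reuse these signs on later visits to that cell. This reproduces the joint law of $\theta$ and the answers. By (9), it takes at most $3nM/(1+\Lambda)$ tosses.

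Lemma B.1 with $\eta=2\delta$ now gives

$$
\frac{3nM}{1+\Lambda}\ge\frac h{9\gamma^2}\log z,\qquad\text{where }z=\frac{3h}{16\delta}\ge3.
$$

Since $n\le64h$ and $3^6>683$, we have $2n/\delta\le683z\le z^7$. Thus $\log z\ge L/7$. Substituting $h\ge n/64$ and $\gamma^2=2^{18}\varepsilon^2/\bar p^{\,2}$ yields

$$
M\ge\frac{\bar p^{\,2}(1+\Lambda)L}{189\cdot2^{24}\,\varepsilon^2}\ge2^{-32}\,\Gamma X.\qquad∎
$$

### B.3 Proof of Corollary 3.7

Again take $G=1$, and suppose $J=1$. A partial derivative of order $r$ acts on at most $r$ factors of $\Psi_c$, and the other factors lie in $[0,1]$. By Leibniz's rule and the disjointness of the supports, every derivative of (11) of order $r$ is bounded by a constant $C_r$ depending only on $r$.

By (10), the choice $J=1$ is allowed whenever $P_*X\le2$. In case (i), this follows from Lemma 3.3(d), which gives $P_*\le2/n$.

In case (ii), replace the family in Step 1 by $\mathcal T=\{T:n/3\le|T|\le2n/3\}$. Under $P_i$, the size $|T|$ is uniform on $\{1,\dots,n\}$. So $P_i(\mathcal T)\ge1/3-1/n\ge1/4$, and (8) holds. For $T\in\mathcal T$ and $i\in T$,

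$$
P_i(T)=\frac1{|T|\binom n{|T|}}\le2^{-\min(|T|,\,n-|T|)}\le2^{-n/3}.
$$

Hence $P_*X\le1$. ∎

## Appendix C: Verification on a Toy Non-Multilinear Example

Take $n=2$ and $f(u)=u_1^2u_2$. The singleton integrals vanish, $I_1(N)=2/3$ and $I_2(N)=1/3$. The only nonzero Möbius coefficient is $\mu(N)=1$.

| Kernel | $\phi$, directly from (1) | Residual | Path term | Kernel term |
|---|---|---|---|---|
| Uniform | $(1/3,\ 1/6)$ | $1/2$ | $1/2$ | $0$ |
| $p=(1/2,\ 1/3)$ | $(1/6,\ 1/9)$ | $13/18$ | $1/2$ | $2/9$ |

In the second row, $Z=(2/3,\,3/4)$ and the covariances are $-1/9$ and $-1/24$. The kernel term is thus $1/6+1/18=2/9$, in agreement with Theorem 1(b).
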